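# On the Recovery Limit of Orthogonal Matching Pursuit for Equiangular Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) recovers all $K$-sparse signals in $K$ iterations if $\delta_{K+1}<1/\sqrt{K+1}$, and this bound is sharp over all matrices. Wang and Shim tested the limit of such bounds on an equiangular matrix. We show that for real equiangular matrices the limit grows with the number $n$ of columns. It is $(2+o(1))\sqrt{\ln(n/K)/K}$ when $n/K\to\infty$ and $n\le K^2/5$, it tends to zero when $n=o(K^3)$, and it is exactly $K/(2K-1)$ when $n\ge16K^4$. The main tool is a lower bound, with the optimal constant, on the norms of principal submatrices of an arbitrary symmetric sign matrix.**

***Index Terms*—Compressed sensing, equiangular lines, orthogonal matching pursuit (OMP), restricted isometry property (RIP).**

## I. Introduction

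### A. Orthogonal Matching Pursuit

OMP estimates a $K$-sparse vector $x\in\mathbb R^n$ from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has columns $\varphi_j$. The procedure is listed in Table I. We say that OMP *succeeds* on $\Phi$ if it returns every $K$-sparse $x$, however ties are broken, and that it *fails* otherwise. Throughout, $2\le K<n$.

TABLE I: OMP Algorithm

| Step | Operation |
|---|---|
| Start | $r^0=y$, $T^0=\emptyset$ |
| Select | choose $j$ maximizing $\lvert\langle\varphi_j,r^{k-1}\rangle\rvert$ and set $T^k=T^{k-1}\cup\{j\}$ |
| Refit | let $\hat x$ be the least squares fit on $T^k$ and set $r^k=y-\Phi\hat x$ |
| Stop | return $\hat x$ when $k=K$ or $r^k=0$ |

The isometry constant $\delta_k$ is the least $\delta$ such that $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $k$-sparse $v$. Davenport and Wakin [1] proved success under $\delta_{K+1}<1/(3\sqrt K)$. Wang and Shim [2] relaxed this to $1/(\sqrt K+1)$; see also [3], [4]. Mo [5] obtained the sharp condition

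$$\delta_{K+1}<\frac1{\sqrt{K+1}}.\tag{1}$$

The counterexample in [2] is *equiangular*: its columns have unit norm and $|\langle\varphi_i,\varphi_j\rangle|=\mu$ for all $i\ne j$, with $0<\mu<1$. It defeats OMP at $\delta_{K+1}=1/\sqrt K$ only for $K=2$, and the constructions for general $K$ in [4], [5] leave this class. Yet the class contains all equiangular tight frames, which are standard candidates for deterministic sensing [6]. We ask how far the recovery bound can be raised on it. Define

$$\delta^*(n,K)=\inf\{\delta_{K+1}(\Phi):\ \Phi\text{ real and equiangular with }n\text{ columns, OMP fails on }\Phi\},$$

with no restriction on the number of rows. Thus $\delta_{K+1}<\delta^*(n,K)$ is the best sufficient condition of its form. Our main result is the following.

*Theorem 1 (**Recovery limit for equiangular matrices**):*

1. If $n/K\to\infty$ and $n\le16K^4$, then
$$\delta^*(n,K)\ge(2-o(1))\sqrt{\frac{\ln(n/K)}K}.\tag{2}$$
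If also $n\le K^2/5$, the two sides of (2) are asymptotically equal.
2. There are absolute constants $c,C>0$ such that $\delta^*(n,K)\le C(n/K^3)^{1/4}$ for $n\ge K^2$. For $K^2\le n\le cK^3$, this is witnessed by a matrix with at most $3K^2/8$ rows.
3. If $n\ge16K^4$, then
$$\delta^*(n,K)=\frac K{2K-1}.\tag{3}$$

Hence (1) can be exceeded by an unbounded factor when $n/K$ is large. Once $n\ge16K^4$, the constant bound $\delta_{K+1}\le1/2$ suffices for exactly $K$ iterations.

### B. The Sharpness of the Bounds

The first example shows that many columns are needed for such a gain. The second attains (3).

*Example 1 (Failure at $1/\sqrt K$ with $K+1$ columns):* Let $K\equiv1\pmod4$ be a prime power, and let $S$ be Paley's symmetric conference matrix of order $K+1$. It has zero diagonal and off-diagonal entries $\pm1$, satisfies $S^2=KI$, and can be normalized to have last row $(1,\dots,1,0)$. Take $\Phi'\Phi=I+S/K$, so that $\delta_{K+1}=1/\sqrt K$. For $x=(1,\dots,1,0)'$, orthogonality of the rows of $S$ gives $\Phi'\Phi x=(1,\dots,1)'$. OMP may therefore begin with the wrong index.

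*Example 2 (Failure at $K/(2K-1)$ for every $n$):* Let $T=\{1,\dots,K\}$ and $\mu=1/(2K-1)$. Let $G$ have unit diagonal, off-diagonal entries $-\mu$ within $T\times T$, and $+\mu$ elsewhere. With $J$ the all-ones matrix,

$$G-\mu J=\big[(1+\mu)I-2\mu J\big]_{K\times K}\oplus(1-\mu)I.$$

The right side is positive semidefinite, and its kernel is spanned by $\mathbf 1_T$. So $G$ is positive definite, and we take $\Phi=G^{1/2}$. Gershgorin's theorem gives $\delta_{K+1}\le K\mu$. For $x=\mathbf 1_T$, every column has correlation $K\mu$ with $y$, so OMP may begin outside $T$. Thus, for all $n>K$,

$$\delta^*(n,K)\le\frac K{2K-1}.\tag{4}$$

In both examples, an arbitrarily small increase of $\mu$ turns the tie into a strict error.

### C. Dimension of the Sensing Matrices

If the matrix compresses by a factor of at least two, the improvement can be stated without reference to $n$.

*Corollary 2:* For every $\epsilon>0$ and all sufficiently large $K$, OMP succeeds on every real equiangular $m\times n$ matrix with $n\ge2m$ and

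$$\delta_{K+1}\le(2-\epsilon)\sqrt{\frac{\ln K}K}.$$

In the other direction, part 2 of Theorem 1 gives strongly compressive counterexamples. For fixed $0<\gamma<1$ and large $K$, OMP can fail with $m=O(K^2)$, $n=\lceil K^{2+\gamma}\rceil$ and $\delta_{K+1}=O(K^{-(1-\gamma)/4})$.

## II. Proof of Theorem 1

### A. Notations

A prime denotes transposition, $\|\cdot\|$ is the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric $A$, the principal submatrix on a set $D$ is $A_D$, and $\sigma_k(A)=\max_{|D|\le k}\|A_D\|$. We put $L=\ln(n/K)$. For equiangular $\Phi$ we write $G=\Phi'\Phi=I+\mu S$, where $S$ has zero diagonal and off-diagonal entries $\pm1$. Then

$$\delta_{K+1}=\mu\,\sigma_{K+1}(S).\tag{5}$$

### B. Proof of Theorem 1

We need six lemmas. The first locates the value of $\mu$ at which OMP starts to fail. Its part (a) is Tropp's condition [7], and the induction is that of [2].

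*Lemma 3 (Success and failure):* Let $\Phi$ be equiangular and $\delta=\delta_{K+1}$.

(a) If $\mu<1/(2K-1)$, OMP succeeds.

(b) If $K\mu<1-\delta$, OMP succeeds.

(c) If $\delta<1$ and $K\mu>1+\delta$, OMP fails.

*Proof:* Let $|T|\le K$, let $v\ne0$ be supported on $T$, and let $j\notin T$. Then

$$|\langle\varphi_j,\Phi v\rangle|\le\mu\|v\|_1\le\min\{K\mu\|v\|_\infty,\ \sqrt K\mu\|v\|_2\},$$

$$\|\Phi_T'\Phi v\|_\infty\ge\max\{(1-(K-1)\mu)\|v\|_\infty,\ (1-\delta)\|v\|_2/\sqrt K\}.$$

Under (a) or (b), the largest correlation is therefore nonzero and is attained only in $T$. Take $T=\operatorname{supp}x$. While all selected indices lie in $T$, the residual has the form $\Phi v$ and is orthogonal to the selected columns. So each iteration adds a new index of $T$ until $x$ is recovered.

For (c), let $T=\{1,\dots,K\}$, $b=(S_{i,K+1})_{i\in T}$ and $x_T=G_T^{-1}b$. The correlations on $T$ have modulus one, while

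$$\langle\varphi_{K+1},\Phi x\rangle=\mu\,b'G_T^{-1}b\ge K\mu/(1+\delta)>1.$$

After a small perturbation, all $K$ entries of $x_T$ are nonzero and the first selection is still wrong. Then $T^K\not\supseteq T$. ∎

By (5), it remains to find how small $\sigma_{K+1}(S)$ can be. The next lemma is the main step.

*Lemma 4 (Principal submatrices of sign matrices):* Suppose that $L\to\infty$ and $\ln L/\ln K\to0$. Uniformly over symmetric $n\times n$ matrices $A$ with entries $\pm1$,

$$\sigma_K(A)\ge(2-o(1))\sqrt{KL}.$$

*Proof:* Write $\sigma=\sigma_K(A)$. We may assume $\sigma\le2\sqrt{KL}$. Fix an integer $r\ge2$ and $\epsilon\in(0,1/2)$. Constants below may depend on both.

Let $\mathcal I$ index the $2n$ vectors $g_i\in\{\pm e_1,\dots,\pm e_n\}$. Let $B$ be the sign matrix $B_{ii'}=g_i'Ag_{i'}$, with columns $B_i$. For $u\in\mathbb R^{\mathcal I}$, put $|u|_*=\max\{\|u\|_1,K\|u\|_\infty\}$. Then

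$$|u'Bv|\le6\sqrt{L/K}\;|u|_*|v|_*.\tag{6}$$

To see this, let $k=\lfloor K/2\rfloor$. If $|u|_*\le1$, then $\sum_iu_ig_i$ has $\ell_1$ norm at most $1$ and entries at most $1/k$ in modulus. It is thus a convex combination of $k$-sparse vectors of length $k^{-1/2}$. Two such vectors have joint support of size at most $K$, so $|u'Bv|\le\sigma/k\le3\sigma/K$ when $|u|_*,|v|_*\le1$.

*Step 1: Two random vectors.* Put

$$\tau=\sqrt{2(1-\epsilon)L},\qquad q_0=e^{-(1-\epsilon/2)L},\qquad f(t)=\frac1{1+e^{-L(t-\tau)}},$$

and let $k_s=\kappa(s+1)$ for $0\le s<r$, where $\kappa=2K/(r(r+2))$.

Fix $\eta\in\{+1,-1\}$. We generate $\Delta^0,\dots,\Delta^{r-1}\in\mathbb R^{\mathcal I}$ in order. Let $Y^s=\sum_{t<s}\Delta^t$. Let $\nu^0$ be the uniform distribution on $\mathcal I$, and for $s\ge1$ define

$$F_s=\frac1{2n}\sum_if(Y^s_i/\sqrt s),\qquad \nu^s_i=\frac{f(Y_i^s/\sqrt s)+q_0}{2n(F_s+q_0)}.$$

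Each $\nu^s$ is a probability vector with

$$\nu^s_i\le\frac1{nq_0}=\frac{e^{-\epsilon L/2}}K,\qquad|\nu^s|_*=1.\tag{7}$$

Given the earlier stages, draw independent Poisson variables $P^s_i$ with means $k_s\nu^s_i$, and set

$$z^s=\frac\eta{\sqrt{rk_s}}\sum_iP_i^sg_i,\qquad\Delta^s=\frac\eta{\sqrt{k_s}}\sum_i(P_i^s-k_s\nu_i^s)B_i.$$

Let $z=\sum_sz^s$, and let $\mathbb E_\eta$ denote expectation for this process.

*Step 2: The quadratic form.* The conditional mean of $z^s$ is $\bar z^s=\eta\sqrt{k_s/r}\sum_i\nu_i^sg_i$. Put $\tilde z^s=z^s-\bar z^s$, and let $\bar z,\tilde z$ be the sums over $s$. The $\tilde z^s$ are martingale differences, so $\mathbb E_\eta\|\tilde z\|_2^2=1$. By (7), $\|\bar z\|_2^2\le e^{-\epsilon L/2}$. Hence $\mathbb E_\eta\|z\|_2^2=1+o(1)$.

The total count $P=\sum_{s,i}P^s_i$ is Poisson with mean $K(r+1)/(r+2)$. If $P\le K$, then $|z'Az|\le\sigma\|z\|_2^2$. In all cases $|z'Az|\le\|z\|_1^2\le P^2/(r\kappa)$, and $\mathbb E[P^2;P>K]\to0$. Therefore

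$$|\mathbb E_\eta z'Az|\le(1+o(1))\sigma+o(1).\tag{8}$$

Now expand $z'Az$. We have $g_i'A\tilde z^t=\Delta^t_i/\sqrt r$. The terms $(\bar z^s)'A\tilde z^t$ with $t\ge s$ have mean zero, and $|\mathbb E_\eta\tilde z'A\tilde z|\le1$. Thus

$$\mathbb E_\eta z'Az=\sqrt{KL}\;\mathbb E_\eta U+\frac{2\eta}r\sum_{s=1}^{r-1}\sqrt{k_s}\;\mathbb E_\eta\langle\nu^s,Y^s\rangle+O(1),\tag{9}$$

where

$$U=\frac{\bar z'A\bar z}{\sqrt{KL}}=\frac1{r\sqrt{KL}}\sum_{s,t}\sqrt{k_sk_t}\,(\nu^s)'B\nu^t .$$

As a function of $\Delta^0,\dots,\Delta^{r-1}$, $U$ does not depend on $\eta$.

The coordinates of $Y^s$ come in opposite pairs, so $\sum_iY_i^s=0$. Also $tf(t)\ge(\tau-1)f(t)-e^{-L}$ for all real $t$, because $f(\tau-1-a)\le e^{-L(1+a)}$ for $a\ge0$. Since $e^{-L}\le q_0$,

$$\langle\nu^s,Y^s\rangle\ge\sqrt s\,\big((\tau-1)V_s-1\big),\qquad V_s=\frac{F_s}{F_s+q_0}.\tag{10}$$

*Step 3: Gaussian replacement.* Let $\mathbb E_0$ refer to the process in which $\Delta^s=\sum_i\sqrt{\nu^s_i}\,\xi^s_iB_i$, with independent standard normal $\xi_i^s$. We claim that

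$$\mathbb E_\eta u-\mathbb E_0u\to0\qquad\text{for }u\in\{U,V_1,\dots,V_{r-1}\}.\tag{11}$$

Let $\|D^lu\|$ be the supremum of the modulus of the $l$th derivative, over all points and all directions of $\ell_\infty$ norm at most one. Call $u$ *tame* if for each fixed $l\ge0$ we have $\|D^lu\|\le L^{C_l}$ for large $L$. The logistic function satisfies $|f^{(l)}|\le C_lL^lf$. By the quotient rule, in any such directions,

$$|D^l\nu_i^s|\le C_lL^l\nu_i^s.\tag{12}$$

The same calculation shows that $V_s$ is tame. By (7) and (12), $|D^l\nu^s|_*\le C_lL^l$, so (6) shows that $U$ is tame.

For $\nu\in\mathbb R_+^{\mathcal I}$, let $X_\theta(\nu)=\sum_i\zeta_iB_i$ with independent $\zeta_i$, where

$$\zeta_i=\theta\,\mathrm{Poisson}(\nu_i/\theta^2)-\nu_i/\theta\quad(\theta\ne0),\qquad\zeta_i\sim\mathcal N(0,\nu_i)\quad(\theta=0).$$

Stage $s$ of our process uses $\theta=\eta/\sqrt{k_s}$, and the Gaussian process uses $\theta=0$. For a function $h$ with bounded derivatives, differentiating the Poisson or Gaussian law and applying Taylor's formula gives

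$$\frac{\partial}{\partial\nu_i}\mathbb Eh(X_\theta(\nu))=\mathbb E\int_0^1(1-a)\,D^2h\big(X_\theta(\nu)+a\theta B_i\big)[B_i,B_i]\,da.\tag{13}$$

Interpolate along the independent sum $X_\theta(t\nu)+X_0((1-t)\nu)$, $0\le t\le1$. For a probability vector $\nu$, (13) and $\|B_i\|_\infty=1$ yield

$$|\mathbb Eh(X_\theta(\nu))-\mathbb Eh(X_0(\nu))|\le|\theta|\,\|D^3h\|/6.\tag{14}$$

Set $u_r=u$ and, backwards in $s$,

$$u_s(\Delta^0,\dots,\Delta^{s-1})=\mathbb E\,u_{s+1}\big(\Delta^0,\dots,\Delta^{s-1},X_0(\nu^s)\big).$$

Apply the chain rule and (13) with $\theta=0$. An $l$th derivative of $u_s$ is then a sum of boundedly many terms. Each term is a sum over $i_1,\dots,i_p$, with $p\le l$, of a product of derivatives of $\nu^s_{i_1},\dots,\nu^s_{i_p}$ and an expected derivative of $u_{s+1}$. The latter has order at most $2l$ and directions of $\ell_\infty$ norm at most one. By (12) and $\sum_i\nu_i^s=1$, tameness passes from $u_{s+1}$ to $u_s$.

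Finally, $\mathbb E_\eta u-\mathbb E_0u=\sum_s\mathbb E_\eta(u_{s+1}-u_s)$. By (14), this is at most $L^C/\sqrt K=o(1)$ in modulus, which proves (11).

*Step 4: The Gaussian process.* We show that $\mathbb E_0V_s\to1$ for $1\le s<r$. Let $\xi$ be standard normal and $q=\mathbb Ef(\xi)$. Since $q\ge\frac12\Pr(\xi\ge\tau)\ge ce^{-\tau^2/2}/\tau$, we have $q/q_0\to\infty$. It suffices to prove $\Pr(F_s\ge q/2)\to1$.

Realize $Y^s$ as the value at time $s$ of

$$dY(t)=\sum_i\sqrt{\nu_i^{\lfloor t\rfloor}}\,B_i\,dW_i(t),\qquad Y(0)=0,$$

with independent Brownian motions $W_i$. Because $B$ has entries $\pm1$, each coordinate $Y_i$ is a standard Brownian motion. Define

$$\psi(t,y)=\frac1q\,\mathbb Ef\Big(\frac{y+\sqrt{s-t}\,\xi}{\sqrt s}\Big),\qquad M(t)=\frac1{2n}\sum_i\psi(t,Y_i(t)).$$

Then $M$ is a continuous martingale with $M(0)=1$ and $M(s)=F_s/q$. Stop it when $|M-1|$ first reaches $1/2$.

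Let $w_i=\partial_y\psi(t,Y_i(t))/(2n)$. We have $0\le\partial_y\psi\le L\psi\le L/q$. Before stopping, it follows that $\|w\|_1\le2L$ and $\|w\|_\infty\le L/(2nq)\le L/K$, so $|w|_*\le2L$. By Itô's formula, the quadratic variation of $M$ grows at rate

$$\sum_i\nu^{\lfloor t\rfloor}_i(Bw)_i^2=v'Bw,\qquad v_i=\nu^{\lfloor t\rfloor}_i(Bw)_i.$$

Since $\|Bw\|_\infty\le2L$, (7) gives $|v|_*\le2L$. By (6), the rate is at most $24L^{5/2}/\sqrt K=o(1)$. Chebyshev's inequality shows that $M$ is stopped by time $s$ with probability $o(1)$, as required.

*Step 5: Subtraction.* Subtract (9) for $\eta=-1$ from (9) for $\eta=+1$. By (11), the $U$ terms cancel up to $o(\sqrt{KL})$. Using (8), (10), (11) and Step 4,

$$\sigma\ge(1-o(1))\frac{2\tau}r\sum_{s=1}^{r-1}\sqrt{\kappa s(s+1)}\ \ge(2-o(1))\sqrt{(1-\epsilon)KL}\;\frac{r-1}{\sqrt{r(r+2)}}.$$

Since $\epsilon$ can be arbitrarily small and $r$ arbitrarily large, the lemma follows. ∎

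The constant in Lemma 4 is attained by random signs.

*Lemma 5 (Random signs):* If $L\to\infty$ and $K\to\infty$, there is a symmetric $S$ with zero diagonal and off-diagonal entries $\pm1$ such that

$$\sigma_{K+1}(S)\le(2+o(1))\sqrt{KL},\qquad\|S\|\le(2+o(1))\sqrt n.$$

*Proof:* Choose the entries above the diagonal independently and uniformly. The second bound holds with probability tending to one [8].

For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v'Sv|\ge t)\le2e^{-t^2/4}$. Put $k=K+1$. On each of the at most $(en/k)^k$ supports of size $k$, take a $(1/L)$-net of the unit sphere with at most $(3L)^k$ points. With $t^2=4k\ln(3eLn/k)+4\ln8$, all net points satisfy $|v'Sv|<t$ with probability at least $3/4$. On this event, $\sigma_k(S)\le t/(1-2/L)$. ∎

For larger $n$, positivity of $G$ constrains the signs. The next two lemmas follow the projection method of Balla [9].

*Lemma 6 (Projection inequality):* Let $\Phi$ be equiangular, let $X$ be symmetric, and put $c_j=\varphi_j'X\varphi_j$. Then

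$$\sum_jc_j^2-\frac1n\Big(\sum_jc_j\Big)^2\le(1-\mu^2)\|X\|_F^2.$$

*Proof:* Let $d_j=c_j-n^{-1}\sum_ic_i$, so that the left side is $\|d\|_2^2$. The matrices $\varphi_j\varphi_j'$ have Gram matrix $(1-\mu^2)I+\mu^2J$, and $Jd=0$. Hence

$$\|d\|_2^2=\Big\langle\sum_jd_j\varphi_j\varphi_j',X\Big\rangle\le\sqrt{1-\mu^2}\,\|d\|_2\|X\|_F.\qquad∎$$

*Lemma 7 (A positive clique):* If $\Phi$ is equiangular, $\mu\ge1/(2K-1)$ and $n\ge16K^4$, then $\delta_{K+1}\ge K\mu$.

*Proof:* Let $\lambda$ be the largest eigenvalue of $\Phi\Phi'$, with unit eigenvector $w$, and put $a=\Phi'w$. Then $Ga=\lambda a$ and $\|a\|_2^2=\lambda$. Changing signs of columns does not affect $\delta_{K+1}$, so we assume all $a_j\ge0$.

Lemma 6 with $X=(w\varphi_i'+\varphi_iw')/2$ reads

$$\mu^2\lambda+(1-\mu^2)a_i^2-\lambda^2a_i^2/n\le(1-\mu^2)(1+a_i^2)/2.$$

Thus $\lambda^2a_i^2/n\ge\mu^2\lambda-1/2$, and summing over $i$ gives

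$$\lambda^3\ge n^2(\mu^2\lambda-1/2).\tag{15}$$

Now $\lambda\ge\operatorname{tr}G^2/\operatorname{tr}G\ge n\mu^2$, so $\mu^2\lambda\ge n\mu^4\ge1$. Then (15) gives $\lambda\ge n\mu/\sqrt2$. Using (15) again, $\lambda^2\ge n^2\mu^2-n/(\sqrt2\mu)$. Consequently,

$$\|G-aa'\|_F^2=\|G\|_F^2-\lambda^2\le n+\frac n{\sqrt2\mu}.$$

Each negative entry of $G$ contributes at least $\mu^2$ to the left side. The graph of negative entries therefore has average degree at most $\mu^{-2}+\mu^{-3}/\sqrt2\le4K^2+6K^3$. By Turán's theorem, it has an independent set of size at least $n/(6K^3+4K^2+1)\ge K+1$. On $K+1$ such indices, $G$ equals $(1-\mu)I+\mu J$, which has the eigenvalue $1+K\mu$. ∎

The last lemma shows that this rigidity does not appear when $n=o(K^3)$. We thin de Caen's equiangular lines [10] at random, using Maurey's covering argument as in [11].

*Lemma 8 (Thinned equiangular lines):* For large $K$ and $K^2\le n\le K^3$, there is an equiangular matrix with $n$ columns, at most $3K^2/8$ rows, $\mu\ge2/K$ and $\delta_{K+1}\le C(n/K^3)^{1/4}$.

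*Proof:* Choose $d$, a power of four, with $K/4<\sqrt d+1\le K/2$. By [12], $\mathbb R^d$ has $d/2$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$. Append $d^{-1/4}e_b\in\mathbb R^{d/2}$ to each vector of the $b$th basis, and normalize. The result is an equiangular matrix $\Psi$ with $3d/2$ rows, $N=d^2/2\ge cK^4$ columns and $\mu=1/(\sqrt d+1)$. Write $\Psi'\Psi=I+\mu S$.

We have $\|\Psi\|^2\le d/2+\sqrt d\le d$. So Lemma 6 with $X=yy'$ gives $\|\Psi'y\|_4^4\le3\|y\|_2^4$ for all $y$. Let $k=K+1$, and let $\mathcal X$ be the set of $k$-sparse unit vectors in $\mathbb R^N$. For $x\in\mathcal X$, we have $\|\Psi x\|_2^2\le1+K\mu\le5$ and $\mu Sx=\Psi'\Psi x-x$. Therefore

$$\|Sx\|_4\le4/\mu\le2K,\qquad\|Sx\|_\infty\le\sqrt k.\tag{16}$$

Fix $h\in\{1,2,4,\dots\}$ with $h\le\sqrt k$. The vector $Sx$ is the mean of a random vector that equals $\sqrt k\operatorname{sgn}(x_j)Se_j$ with probability $|x_j|/\sqrt k$, and is zero otherwise. By Hoeffding's inequality, some average of $t=\lceil32k\ln(4N)/h^2\rceil$ copies is within $h/4$ of $Sx$ in every coordinate. There are at most $(2N+1)^t$ such averages. Thus $\mathcal X$ splits into at most $\exp(CK\ln^2K/h^2)$ classes, on each of which every coordinate of $Sx$ varies by at most $h/2$.

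Choose a representative $x_*$ of each class, and put $E=\{j:|(Sx_*)_j|\ge h/2\}$. By (16), $|E|\le256K^4/h^4$. For every $x$ in the class, $E$ contains all $j$ with $|(Sx)_j|\ge h$.

Let $\Omega$ contain each column index independently with probability $p=2n/N$. The exponential moment bound gives $\Pr(|E\cap\Omega|\ge2p|E|+u)\le e^{-u}$. Take $u$ to be $\ln K$ plus the logarithm of the number of classes, and apply a union bound over the classes and over $h$. With probability tending to one, $|\Omega|\ge n$ and, for all $x\in\mathcal X$ and all these $h$,

$$\#\{j\in\Omega:|(Sx)_j|\ge h\}\le C\Big(\frac n{h^4}+\frac{K\ln^2K}{h^2}\Big).$$

For $D\subset\Omega$ of size $k$ and a unit vector $x$ supported on $D$, it follows that

$$\sum_{j\in D}(Sx)_j^2\le k+\sum_h4h^2\min\Big\{k,\ \frac{Cn}{h^4}+\frac{CK\ln^2K}{h^2}\Big\}\le C'\big(\sqrt{nK}+K\ln^3K\big).$$

As $n\ge K^2$, the right side is $O(\sqrt{nK})$. Keep any $n$ columns from $\Omega$, and apply (5) with $\mu<4/K$. ∎

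*Proof of Theorem 1:* If OMP fails on $\Phi$, Lemma 3(b) and (5) give

$$\delta_{K+1}\ge\frac{\sigma_{K+1}(S)}{K+\sigma_{K+1}(S)}.\tag{17}$$

Under the hypotheses of part 1, $K\to\infty$ and $L=O(\ln K)$. Lemma 4, applied to $A=S+I$, gives $\sigma_{K+1}(S)\ge\sigma_K(A)-1\ge(2-o(1))\sqrt{KL}$. With (17), this proves (2).

If also $n\le K^2/5$, take $S$ from Lemma 5 and put $\mu=1/(K-2\sigma_{K+1}(S))$. Then $\mu=(1+o(1))/K$ and $\mu\|S\|\le2/\sqrt5+o(1)<1$. So $\Phi=(I+\mu S)^{1/2}$ is equiangular, with $\delta_{K+1}\le(2+o(1))\sqrt{L/K}$. Since $K\mu=1+2\delta_{K+1}$, OMP fails by Lemma 3(c). This completes part 1.

For part 2, let $c$ be small and $K^2\le n\le cK^3$, which forces $K$ to be large. The matrix of Lemma 8 has $\delta_{K+1}<1$ and $K\mu\ge2$, so Lemma 3(c) applies. For $n>cK^3$, the bound follows from (4) after enlarging $C$.

For part 3, failure implies $\mu\ge1/(2K-1)$ by Lemma 3(a). Lemma 7 then gives $\delta_{K+1}\ge K/(2K-1)$, and (4) is the reverse inequality. ∎

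*Proof of Corollary 2:* Suppose that OMP fails. Each column of a principal submatrix of $S$ of order $K+1$ has length $\sqrt K$. Hence $\mu\sqrt K\le\delta_{K+1}$, and $\mu\le2\sqrt{\ln K}/K$. The Welch bound [13] gives $\mu^2\ge(n-m)/(m(n-1))\ge1/(n-1)$, so $n\ge n_0=\lceil K^2/(4\ln K)\rceil$. Apply Lemma 4 to a principal submatrix of $S+I$ of order $n_0$. Then (17) gives $\delta_{K+1}\ge(2-o(1))\sqrt{\ln K/K}$, a contradiction for large $K$. ∎

## III. Discussions

### A. Revisiting the Wang–Shim Example

The example in [2] has $K+1$ columns with all inner products equal to $-\mu$, so $\delta_{K+1}=K\mu$. It uses $\mu=K^{-3/2}$, which is below $1/(2K-1)$ for $K\ge3$. By Lemma 3(a), OMP succeeds on it for those $K$. Failure in this family begins only at $\delta_{K+1}=K/(2K-1)$.

For large $K$, the family is far from the worst case when columns are few, as Example 1 shows. For $n\ge16K^4$, however, it gives exactly the right value: up to signs, it is the restriction of Example 2 to $K+1$ columns.

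The gain over (1) comes from the columns that the signal does not use. A failure involves at most $2K$ columns, but equiangularity forces the same modulus $\mu$ on all the others. Among those there is always a badly conditioned subset. In effect, our conditions certify that $\mu$ is small enough for Lemma 3.

### B. Relation to Earlier Techniques

Cai, Jiang and Li [14] found the value $2\sqrt{K\ln n}$ for the extreme eigenvalues of principal submatrices of Gaussian Wigner matrices of order $n$, with $K$ fixed or growing slowly. Lemma 4 concerns every sign matrix, so it cannot use independence of the entries. Connections between RIP and cliques or Ramsey graphs appear in [6], [15].

Building a vector by small increments is an idea from spin glass optimization [16], and Step 3 is a form of Lindeberg's replacement method [17]. The difficulty here is the term $U$ in (9), which could be as large as the desired gain. Running the construction with both signs removes it.

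## IV. Conclusion

For real equiangular matrices, the recovery limit of OMP rises from order $1/\sqrt K$ to exactly $K/(2K-1)$ as columns are added. We determined it asymptotically for $n/K\to\infty$ with $n\le K^2/5$, and exactly for $n\ge16K^4$.

Between $K^2/5$ and $16K^4$ our bounds do not match. They place the onset of a constant limit between the orders $K^3$ and $K^4$. The examples that attain (2) are square matrices, and we have not shown that Corollary 2 is sharp. Both questions call for large equiangular systems whose signs are closer to random than we can currently prove.
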